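# Exact order of smoothness of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smoothness at $\nu=0$ of weighted infeasible central paths defined by $X^{1/2}SX^{1/2}=\nu W$. For strictly complementary problems and weights of condition number below $3+2\sqrt2$, Lu and Monteiro proved analyticity in $\sqrt\nu$. They asked whether block diagonal weights give analyticity in $\nu$.

Under strict complementarity we treat all $W\succ0$ outside a null set, which contains no weight of condition number at most $9$. Each solution branch is analytic in $\sqrt\nu$, and its nonanalytic part has exact order $\sqrt\nu\,\|W\Sigma(\nu)-\Sigma(\nu)W\|$. Here $\Sigma(\nu)$ is the reflection separating the large and small eigenvalues of $X(\nu)$. The question has a negative answer, contrary to a claim in the literature: unless the data have a reflection symmetry, the second derivative has exact order $\nu^{-1/2}$ for almost every block diagonal weight.

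If only optimal solutions with zero duality gap are assumed, every branch of almost every weight has ramification index $q$ or $2q$, where $q$ is the index of the unweighted path. We give an exact criterion separating the two cases. The null set cannot be removed: above condition number $9$, every odd index occurs, even for a unique path of a strictly complementary problem.

**Key words:** weighted central path, analyticity, ramification index, strict complementarity, semidefinite programming.

**AMS subject classification:** 90C22, 90C51, 14P10

## 1 Introduction

A linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$ on the real symmetric matrices, together with $C\in\mathcal S^n$ and $b\in\mathbb R^m$, defines the semidefinite programming (SDP) pair

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

Fix perturbations $\Delta b,\Delta C$ and a weight $W\succ0$. Our subject is the behavior, as $\nu\downarrow0$, of the solutions of

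$$\mathcal AX=b+\nu\Delta b,\quad X\succ0,\tag{1}$$
$$\mathcal A^*y+S=C+\nu\Delta C,\quad S\succ0,\tag{2}$$
$$X^{1/2}SX^{1/2}=\nu W.\tag{3}$$

For weights of condition number below $3+2\sqrt2$, existence and uniqueness go back to Monteiro and Zanjácomo [11]. For these weights, and under strict complementarity, Lu and Monteiro [8, Theorem 3.2] proved that the path is analytic in $\sqrt\nu$ at $0$. They also showed that it converges with order $\nu$ if $W$ is block diagonal for the optimal partition $(B,N)$, and with order $\sqrt\nu$ otherwise. They left open whether block diagonal weights give analyticity in $\nu$ [8, Section 7].

Several results suggest that they should. Under strict complementarity, analyticity in $\nu$ holds for the central path (Halická [5]), for the paths of the map $(XS+SX)/2$ (Preiß and Stoer [12]), and for the Cholesky-based paths of Chua [3]. Halická and Trnovská state in the abstract of their report [6] that the solution of (1)–(3) is analytic in $\nu$ at $0$ if and only if $W$ is block diagonal. Example 4.6 below disproves the "if" part by a direct $2\times2$ computation. It does not concern their results on the Cholesky map.

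Less is known without strict complementarity. Da Cruz Neto, Ferreira and Monteiro [4] analyzed the central path for a special class of problems. Basu and Mohammad-Nezhad [1] showed that the central path is always analytic in some root of $\nu$. Mohammad-Nezhad, Sampourmahani and Terlaky [9] recently showed that one root serves all feasible $(XS+SX)/2$ paths with weights near $I$. These results do not cover weighted solutions of (3).

We assume that $(P)$ and $(D)$ have optimal solutions with zero gap and that (1)–(2) is solvable for $\nu=1$. Let $q$ be the least positive integer for which the path with $W=I$ is analytic in $\nu^{1/q}$. Then $q=1$ exactly under strict complementarity. Outside a null set of weights, the solutions for small $\nu$ form finitely many branches analytic in $\nu^{1/(2q)}$ (Theorem 3.1). We call these weights *regular*. The main results are as follows.

1. **Exact smoothness** (Theorems 4.1 and 4.2). For each branch of a regular weight, we find the exact size of the part that is not analytic in $\nu^{1/q}$. When $q=1$, the first noninteger power in the expansion is $\nu^{k+1/2}$, where $k$ is the order of vanishing of $W\Sigma(\nu)-\Sigma(\nu)W$. The two cases of [8] are $k=0$ and $k\ge1$. Every $k$ occurs.
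2. **Block diagonal weights** (Theorem 5.1). When $q=1$, there are two possibilities. Either the data have a reflection symmetry and all regular block diagonal weights give analytic branches, or almost all block diagonal weights give branches with unbounded second derivative.
3. **Exceptional weights** (Theorem 6.1). When $q=1$, all weights of condition number at most $9$ are regular. Under any larger bound, no fixed root of $\nu$ gives analyticity for all problems, even when the path is unique.

The basic method is rescaling followed by the implicit function theorem. It is due to Stoer and Wechs [14] and was adapted to (3) in [8]. The new ingredient is the reflection identity (12). When $q=1$, continuing $\sqrt\nu$ to $-\sqrt\nu$ turns $X^{1/2}$ into the indefinite square root $\Sigma X^{1/2}$, and so turns $W$ into $\Sigma W\Sigma$. Block diagonality says only that $W$ commutes with the *limit* of $\Sigma(\nu)$.

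Section 2 gives the assumptions and the scaling. Section 3 constructs the branches and proves the reflection identity. Sections 4–6 prove the three results above, and Section 7 contains final remarks.

### 1.1 Notation

We write $\mathcal S^n_{++}$ for the positive definite cone, $X\bullet Y=\operatorname{tr}(X^TY)$, and $[X,Y]=XY-YX$. The ratio of the extreme eigenvalues of $W\succ0$ is $\operatorname{cond}W$. For nonnegative scalars or positive semidefinite matrices, $f\asymp g$ means $c^{-1}g\preceq f\preceq cg$ for a constant $c>0$. Unless stated otherwise, estimates refer to all sufficiently small positive values of the parameter. A function on $(0,\epsilon)$ is *analytic at $0$* if it agrees near $0$ with a convergent power series.

## 2 Preliminaries

This section finds a diagonal scaling under which the solutions of (1)–(3) stay in a compact set of positive definite pairs. Put $\mathcal L=\ker\mathcal A$ and

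$$\mathcal F(\nu)=\{(X,S)\in\mathcal S^n\times\mathcal S^n:\ \mathcal AX=b+\nu\Delta b,\ \ S\in C+\nu\Delta C+\mathcal L^\perp\}.$$

The following assumptions hold throughout.

**A.1** $\mathcal A$ is surjective.

**A.2** $\mathcal F(0)$ contains a positive semidefinite pair $(X^*,S^*)$ with $X^*\bullet S^*=0$.

**A.3** $\mathcal F(1)$ contains a positive definite pair $(X^0,S^0)$.

*Strict complementarity* means that $X^*+S^*\succ0$ for some choice in A.2. It is not a standing assumption. Assumption A.3 is the condition on $(\Delta C,\Delta b)$ used in [8].

By A.1, $y$ is an affine function of $(S,\nu)$, so we omit it. A *$W$-path* is a function $p(\nu)=(X(\nu),S(\nu))$ solving (1)–(3) for small $\nu>0$. Its *(ramification) index* is the least positive integer $\rho$, if there is one, for which $p(s^\rho)$ is analytic at $s=0$.

Since $\mathcal F(\nu)$ is a translate of $\mathcal L\times\mathcal L^\perp$, any two of its points satisfy

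$$X\bullet S'+X'\bullet S=X\bullet S+X'\bullet S'.\tag{4}$$

For $\nu\in(0,1]$ it contains the positive definite pair
$$(X^\nu,S^\nu)=\nu(X^0,S^0)+(1-\nu)(X^*,S^*),$$
and $X^\nu\bullet S^\nu=O(\nu)$. By the standard existence theorem for central points, it therefore contains exactly one positive definite pair $(X_c(\nu),S_c(\nu))$ with $X_cS_c=\nu I$.

**Lemma 2.1.**

*i) If $(X,S)\in\mathcal F(\nu)$ is positive semidefinite and $X\bullet S\le\beta\nu$, then $X\preceq(n+\beta)X_c(\nu)$ and $S\preceq(n+\beta)S_c(\nu)$.*

*ii) $X_c$ and $S_c$ are bounded as $\nu\downarrow0$, and $X_c(2\nu)\asymp X_c(\nu)$.*

*iii) All solutions of (1)–(3) satisfy $X\asymp X_c(\nu)$ and $S\asymp S_c(\nu)$, uniformly for $W$ in compact subsets of $\mathcal S^n_{++}$.*

*Proof.* By (4), $\operatorname{tr}(X_c^{-1}X)+\operatorname{tr}(S_c^{-1}S)\le n+\beta$. This gives i).

Applying (4) to $(X_c,S_c)$ and $(X^\nu,S^\nu)$ gives
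$$\nu(X_c\bullet S^0+X^0\bullet S_c)+(1-\nu)(X_c\bullet S^*+X^*\bullet S_c)=O(\nu).$$
So $X_c,S_c$ are bounded and $X_c\bullet S^*+X^*\bullet S_c=O(\nu)$. The midpoint of $(X_c(2\nu),S_c(2\nu))$ and $(X^*,S^*)$ therefore lies in $\mathcal F(\nu)$ and has gap $O(\nu)$. By i), $X_c(2\nu)\preceq cX_c(\nu)$ and $S_c(2\nu)\preceq cS_c(\nu)$. Inverting the second inequality proves ii).

For iii), part i) gives the upper bounds because $X\bullet S=\nu\operatorname{tr}W$. The lower bounds follow by inversion, since $S\asymp\nu X^{-1}$. ∎

Bounds on eigenvalues along degenerate central paths are known; see [13]. We need a two-sided matrix estimate in a fixed basis.

**Proposition 2.2.** *In a suitable orthonormal basis, $X_c(\nu)\asymp\operatorname{diag}(\nu^{\alpha_1},\dots,\nu^{\alpha_n})$ with rational $0\le\alpha_1\le\dots\le\alpha_n\le1$.*

*Proof.* A bounded semialgebraic function of $\nu>0$ is analytic at $0$ in some root of $\nu$ (Puiseux's theorem; see [2]). So $Y(s)=X_c(s^\ell)$ is analytic at $0$ for some $\ell$. By Rellich's theorem [7, Section II.6], $Y=Q\Lambda Q^T$ with $Q(s)$ orthogonal, $\Lambda(s)$ diagonal, and both analytic at $0$. Arrange that $\Lambda_{ii}\asymp s^{e_i}$ with integers $0\le e_1\le\dots\le e_n$, and choose the basis so that $Q(0)=I$.

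Let $\theta=2^{1/\ell}$ and $M(s)=Q(s)^TQ(\theta s)$. Lemma 2.1 ii) gives $M\Lambda(\theta s)M^T\asymp\Lambda(s)$ and $M^T\Lambda(s)M\asymp\Lambda(\theta s)$. Comparing diagonal entries shows that $M_{ij}=O(s^{|e_i-e_j|/2})$. Thus the $k$th Taylor coefficient $M_k$ belongs to
$$\mathcal B_k=\{Z:\ Z_{ij}=0\text{ whenever }|e_i-e_j|>2k\}.$$
The triangle inequality gives $\mathcal B_k\mathcal B_l\subset\mathcal B_{k+l}$. From $Q(\theta s)=Q(s)M(s)$ and $M_0=I$ we obtain
$$(\theta^k-1)Q_k=\sum_{l<k}Q_lM_{k-l}.$$
By induction, $Q_k\in\mathcal B_k$ for all $k$.

Hence $K=\Lambda^{-1/2}Q\Lambda^{1/2}$ is bounded. Since $\det K=1$, we get $\Lambda^{-1/2}Y\Lambda^{-1/2}=KK^T\asymp I$. Take $\alpha_i=e_i/\ell$. Boundedness of $S_c=\nu X_c^{-1}$ gives $\alpha_i\le1$. ∎

An orthogonal change of basis preserves the form of (1)–(3), so we work in this basis. Let $q$ be the least common denominator of the $\alpha_i$, and put $a_i=q\alpha_i$. The indices with a common value of $a_i$ form a *level*. Set

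$$\nu=t^{2q},\qquad D(t)=\operatorname{diag}(t^{a_i}),\qquad J=D(-1),\qquad\sigma Z=JZJ.\tag{5}$$

The involution $\sigma$ acts on pairs componentwise. Its fixed space in $\mathcal S^n$ is denoted by $\mathcal S_J$.

If $X\asymp D(t)^2$, its $i$th largest eigenvalue has order $t^{2a_i}$. Let $u_1,\dots,u_n$ be corresponding orthonormal eigenvectors. For small $t>0$ the symmetric involution

$$\Sigma(X)=\sum_i(-1)^{a_i}u_iu_i^T\tag{6}$$

does not depend on their choice. Along a $W$-path we write $\Sigma(\nu)=\Sigma(X(\nu))$.

**Corollary 2.3.** *The matrices $X^*$ and $S^*$ are supported on the principal blocks $B=\{i:a_i=0\}$ and $N=\{i:a_i=q\}$, respectively. Strict complementarity holds if and only if $q=1$.*

*Proof.* Lemma 2.1 i), applied to $(X^\nu,S^\nu)$, gives $X^*\preceq cX_c$ and $S^*\preceq cS_c$. This proves the first claim for any pair as in A.2. If $X^*+S^*\succ0$, all $\alpha_i$ must therefore be $0$ or $1$. Conversely, if $q=1$, then $X_c+S_c\asymp I$, so any accumulation point of $(X_c,S_c)$ is strictly complementary. ∎

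When $q=1$, therefore, $(B,N)$ is the optimal partition and $\mathcal S_J$ is the space of block diagonal matrices.

## 3 Analyticity for general weights

The following theorem supplies the branches studied in the rest of the paper. It is proved at the end of the section.

**Theorem 3.1.** *There is a relatively closed set $\mathcal E\subset\mathcal S^n_{++}$ of measure zero with the following properties.*

*i) For each $\bar W\in\mathcal S^n_{++}\setminus\mathcal E$ there are an odd number $r$ and maps $P_1,\dots,P_r$, analytic in $(t,W)$ near $(0,\bar W)$, such that for small $t>0$ and $W$ near $\bar W$ the solutions of (1)–(3) with $\nu=t^{2q}$ are exactly the $r$ distinct points $P_j(t,W)$.*

*ii) If $\operatorname{cond}\bar W<9$, or if $q=1$ and $\operatorname{cond}\bar W\le9$, then $\bar W\notin\mathcal E$ and $r=1$.*

We call $W\notin\mathcal E$ *regular*. Its *branches* are the paths $\nu\mapsto P_j(\nu^{1/(2q)},W)$.

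We first rescale the linear equations. For $t\ne0$ define

$$T_t(\tilde X,\tilde S)=\big(D(t)\tilde XD(t),\ t^{2q}D(t)^{-1}\tilde SD(t)^{-1}\big),\qquad\mathcal M(t)=T_t^{-1}\mathcal F(t^{2q}).\tag{7}$$

Then $T_{-t}=T_t\sigma=\sigma T_t$, and so $\mathcal M(-t)=\sigma\mathcal M(t)$.

**Lemma 3.2.** *There are pairs $z(t)$ and orthogonal projectors $\mathcal P_t$ on $\mathcal S^n$, analytic in $t\in\mathbb R$, such that*

$$\pi_t(H)=z(t)+(\mathcal P_tH,\ H-\mathcal P_tH)\tag{8}$$

*maps $\mathcal S^n$ isometrically onto $\mathcal M(t)$ for $t\neq0$. For all $t$, including $t=0$,*

$$\pi_{-t}\,\sigma=\sigma\,\pi_t.\tag{9}$$

*Proof.* The space $\mathcal M(t)$ is a translate of $\mathcal L_t\times\mathcal L_t^\perp$, where $\mathcal L_t=D(t)^{-1}\mathcal LD(t)^{-1}$. Let $\mathcal P_t$ project onto $\mathcal L_t$, and let $z(t)$ be the point of $\mathcal M(t)$ of least Frobenius norm. Both are rational in $t$, with no pole at a real $t\ne0$.

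Projectors are bounded. Also $z(t)$ is bounded as $t\downarrow0$, because $T_t^{-1}(X_c,S_c)$ is bounded by Proposition 2.2. So neither function has a pole at $0$. Identity (9) follows from $\mathcal M(-t)=\sigma\mathcal M(t)$ and continuity. ∎

Next we rescale the square root, using a multilevel version of the triangular unknown of [8, Section 3]. Partition matrices by levels. Let $\mathcal U$ be the space of block upper triangular matrices with symmetric diagonal blocks, and let $\mathcal U_{++}$ be the subset where these blocks are positive definite. Taking successive square roots and Schur complements shows that $U\mapsto U^TU$ is a bijection from $\mathcal U_{++}$ onto $\mathcal S^n_{++}$ with an analytic inverse $R_0$. By uniqueness, $R_0\sigma=\sigma R_0$.

**Lemma 3.3.** *The map $R_0$ extends to a map $(t,Y)\mapsto R_t(Y)$, analytic near $\{0\}\times\mathcal S^n_{++}$, with the following property. For $Y$ in a compact subset of $\mathcal S^n_{++}$, small $t>0$, and $X=D(t)YD(t)$,*

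$$R_t(Y)D(t)=X^{1/2},\qquad R_{-t}(\sigma Y)D(-t)=\Sigma(X)X^{1/2}.\tag{10}$$

*Proof.* For $U\in\mathcal U$, form $U[t]$ by putting $t^{a_j-a_i}U_{ij}$ in position $(j,i)$ whenever $a_j>a_i$. Then $U[0]=U$, and $U[t]D(t)$ is symmetric.

By the implicit function theorem, $U[t]^TU[t]=Y$ has an analytic solution $U(t,Y)$ with $U(0,Y)=R_0(Y)$. The local solutions agree by uniqueness. Put $R_t(Y)=U(t,Y)[t]$. For small $t\ne0$ of either sign, $V=R_t(Y)D(t)$ is symmetric and $V^2=D(t)YD(t)$.

It remains to find the signs of the eigenvalues of $V$. Fix $a\in\{0,\dots,q\}$, and let
$$\mu=\pm|t|^{a+1/2},\qquad m_i=\max\{|t|^{a_i},|\mu|\}.$$
We have $V_{ij}=O(|t|^{\max(a_i,a_j)})$. Hence the matrix with entries $(V-\mu I)_{ij}/\sqrt{m_im_j}$ is within $O(|t|^{1/2})$ of a block diagonal matrix. At a level $l\le a$ its block is $\operatorname{sign}(t^l)$ times a diagonal block of $U$, which is uniformly positive definite. At a level $l>a$ its block is $-\operatorname{sign}(\mu)I$.

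By Sylvester's law of inertia, $V$ has exactly

- $\#\{i:a_i\le a,\ t^{a_i}>0\}$ eigenvalues above $|t|^{a+1/2}$, and
- $\#\{i:a_i\le a,\ t^{a_i}<0\}$ eigenvalues below $-|t|^{a+1/2}$.

Letting $a$ vary shows that the $i$th eigenvalue of $V$, in order of decreasing modulus, has the sign of $t^{a_i}$. Apply this to $(t,Y)$ and to $(-t,\sigma Y)$. In both cases $V^2=X$, and (10) follows. ∎

Let $\Omega=\{H:\pi_0(H)\in\mathcal S^n_{++}\times\mathcal S^n_{++}\}$, an open $\sigma$-invariant set. Near $\{0\}\times\Omega$ define the analytic map

$$F(t,H)=R_t(\tilde X)\,\tilde S\,R_t(\tilde X)^T,\qquad\text{where }(\tilde X,\tilde S)=\pi_t(H).\tag{11}$$

The map $F_0=F(0,\cdot)$ satisfies $F_0\sigma=\sigma F_0$.

**Proposition 3.4.** *Let $H$ lie in a compact subset of $\Omega$, let $t>0$ be small, and put $(X,S)=T_t\pi_t(H)$. Then $X^{1/2}SX^{1/2}=\nu F(t,H)$, and*

$$F(-t,\sigma H)=\Sigma(X)\,F(t,H)\,\Sigma(X).\tag{12}$$

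*As a function of $(t,H)$, $\Sigma(X)$ extends analytically to $t=0$, where it equals $J$.*

*Conversely, for $W$ in a compact subset of $\mathcal S^n_{++}$ and small $t>0$, all solutions of (1)–(3) have the form $T_t\pi_t(H)$ with $H$ in a fixed compact subset of $\Omega$.*

*Proof.* Let $(\tilde X,\tilde S)=\pi_t(H)$. By (9), $\pi_{-t}(\sigma H)=(\sigma\tilde X,\sigma\tilde S)$. Moreover,
$$\nu\tilde S=D(t)SD(t),\qquad\nu\,\sigma\tilde S=D(-t)SD(-t).$$
Substituting these into (11) and using (10) gives both identities. Also by (10),
$$\Sigma(X)=R_{-t}(\sigma\tilde X)\,J\,R_t(\tilde X)^{-1},$$
which is analytic and equals $J$ at $t=0$.

For the converse, Lemma 2.1 iii) and Proposition 2.2 confine $T_t^{-1}(X,S)=\pi_t(H)$ to a compact set of positive definite pairs. So $H$ is bounded, and $\pi_0(H)=\pi_t(H)+O(t)$ also stays in such a set. ∎

**Lemma 3.5.** *The map $F_0:\Omega\to\mathcal S^n_{++}$ is proper, and $I$ has exactly one preimage.*

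*Proof.* An accumulation point of $T_t^{-1}(X_c,S_c)$ has the form $(Y,Y^{-1})$ with $Y\succ0$ and lies in the range of $\pi_0$. It gives a preimage of $I$.

Suppose $F_0(H)=W$ and $\pi_0(H)=(\tilde X,\tilde S)$. By (8), identity (4) holds on the range of $\pi_0$. Together with (11), this gives
$$\tilde X\bullet Y^{-1}+Y\bullet\tilde S=n+\operatorname{tr}W,\qquad\det\tilde X\det\tilde S=\det W.$$
These relations imply properness. If $W=I$, then $\tilde S=\tilde X^{-1}$, so the eigenvalues $\mu_i>0$ of $Y^{-1}\tilde X$ satisfy $\sum_i(\mu_i+\mu_i^{-1})=2n$. Hence $\tilde X=Y$. ∎

The next lemma refines the nonsingularity argument of Monteiro and Tsuchiya [10] and of [8, Lemma 3.9]. Fix $W$, let an invertible matrix $R$ vary by $\delta R$, and put $Z=\delta R\,R^{-1}$. The first variations of $R^TR$ and $R^{-1}WR^{-T}$ are
$$\delta X=R^T(Z+Z^T)R,\qquad\delta S=-R^{-1}(ZW+WZ^T)R^{-T}.$$
Therefore

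$$\delta X\bullet\delta S=-2\Phi_W(Z),\qquad\text{where }\Phi_W(Z)=\operatorname{tr}\big(W(Z^TZ+Z^2)\big).\tag{13}$$

**Lemma 3.6.** *If $\operatorname{cond}W<9$, or if $q=1$ and $\operatorname{cond}W=9$, then $W$ is a regular value of $F_0$.*

*Proof.* Suppose $F_0(H)=W$ and $F_0'(H)\delta H=0$. The components $\delta X=\mathcal P_0\delta H$ and $\delta S=\delta H-\delta X$ are orthogonal. They have the form above with $R\in\mathcal U_{++}$ and $\delta R\in\mathcal U$. So $\Phi_W(Z)=0$, and it suffices to prove $Z=0$.

The matrix $Z$ is block triangular, with diagonal blocks similar to symmetric matrices. Thus $\operatorname{tr}Z^2\ge0$, with equality only if those blocks vanish. In an orthonormal eigenbasis of $W$,
$$\Phi_W(Z)-\lambda\operatorname{tr}Z^2=\sum_i(2w_i-\lambda)z_{ii}^2+\sum_{i<j}\big[w_jz_{ij}^2+w_iz_{ji}^2+(w_i+w_j-2\lambda)z_{ij}z_{ji}\big].$$
This form is positive definite when
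$$(\sqrt{w_{\max}}-\sqrt{w_{\min}})^2<2\lambda<4w_{\min}.$$
Such a $\lambda>0$ exists if $\operatorname{cond}W<9$, and then $Z=0$.

If $\operatorname{cond}W=9$, the form is positive semidefinite for $\lambda=2w_{\min}$, so the diagonal blocks of $Z$ vanish. When $q=1$ there are at most two levels, and hence $Z^2=0$. Then $0=\Phi_W(Z)=\operatorname{tr}(WZ^TZ)$ gives $Z=0$. ∎

*Proof of Theorem 3.1.* Let $\mathcal E$ be the set of critical values of $F_0$. It is closed by properness and null by Sard's theorem. A regular value $\bar W$ has finitely many preimages, say $r$.

Choose a relatively compact open subset of $\Omega$ containing the preimage of the segment $[I,\bar W]$. The Brouwer degree of $F_0$ on this set is constant along the segment. It is $\pm1$ at $I$ by Lemmas 3.5 and 3.6, so $r$ is odd.

The implicit function theorem gives analytic solutions $H_j(t,W)$ of $F(t,H)=W$ through the $r$ preimages. Put $P_j=T_t\pi_t(H_j)$. This is analytic because $T_t$ is polynomial in $t$. By Proposition 3.4, the coordinates $H$ of solutions of (1)–(3) can accumulate only at these preimages as $(t,W)\to(0,\bar W)$. Local uniqueness therefore excludes other solutions, proving i).

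The number of preimages under a proper map is locally constant on the regular values. Under the hypotheses of ii), the whole segment $[I,\bar W]$ is regular, so $r=1$. ∎

## 4 Exact order of smoothness of the branches

Let $p(\nu)=P(t)=T_t\pi_t(H(t))$ be a branch of a regular weight $W$. Its *scaled limit* is
$$(\tilde X^*,\tilde S^*)=\pi_0(H(0))=\lim_{t\downarrow0}T_t^{-1}p(\nu).$$
The obstruction to analyticity in $\nu^{1/q}=t^2$ is the odd part
$$p_o(\nu)=(X_o,S_o)=\tfrac12\big(P(t)-P(-t)\big).$$
We measure it in the local norm at $(X,S)=p(\nu)$:
$$\|p_o\|_\nu=\|X^{-1/2}X_oX^{-1/2}\|+\|S^{-1/2}S_oS^{-1/2}\|.$$

The next two theorems are the main results of the paper. Their proofs follow two lemmas.

**Theorem 4.1.** *Every branch of a regular weight $W$ satisfies*

$$\|p_o(\nu)\|_\nu\ \asymp\ \|[W,\Sigma(\nu)]\|+\|[J,\tilde X^*]\|.\tag{14}$$

*Its index is $q$ if the right side vanishes for all small $\nu$, and $2q$ otherwise. The last term of (14) may be omitted if $q=1$ or if $W$ has only one branch, in particular if $\operatorname{cond}W<9$.*

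Taking $W=I$ shows that $q$ is the index of the unweighted path, as stated in Section 1.

Call $W$ *separated* if $W\in\mathcal S_J$ and its restrictions to the two eigenspaces of $J$ have no common eigenvalue. We use the convention $\nu^\infty=0$.

**Theorem 4.2.** *Assume strict complementarity, and let $p$ be a branch of a regular weight $W$. There is $k\in\{0,1,2,\dots,\infty\}$ with $\|[W,\Sigma(\nu)]\|\asymp\nu^k$, and the following hold.*

*i) $p$ is analytic in $\nu$ at $0$ if and only if $k=\infty$.*

*ii) If $k<\infty$, then*
$$p(\nu)=f(\nu)+\nu^{k+1/2}g(\nu)$$
*with $f,g$ analytic at $0$ and $g(0)\ne0$. Hence the derivatives of order at most $k$ converge, while $\|p^{(k+1)}(\nu)\|\asymp\nu^{-1/2}$.*

*iii) $k=0$ if and only if $W_{BN}\neq0$.*

*iv) If $W$ is separated, then $\|X_{BN}(\nu)\|\asymp\nu^k$. In this case $p$ is analytic at $0$ exactly when $X(\nu)$ is block diagonal for all small $\nu$.*

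We call $k$ the *order* of the branch. The first lemma is a quantitative form of [8, Lemma 4.2], with the same argument.

**Lemma 4.3.** *If $q=1$, then $\|F_0(H)_{BN}\|\asymp\|H_{BN}\|$ on compact subsets of $\Omega$.*

*Proof.* Let $(\tilde X,\tilde S)=\pi_0(H)$, $R=R_0(\tilde X)$ and $W=F_0(H)$. Applying (8) and (9) to $\pi_0(H)-\pi_0(\sigma H)$ gives
$$\tilde X_{BN}\bullet\tilde S_{BN}=0,\qquad\|\tilde X_{BN}\|_F^2+\|\tilde S_{BN}\|_F^2=\|H_{BN}\|_F^2.$$
The $(B,N)$ block of $R^TWR^{-T}=\tilde X\tilde S$ reads
$$R_BW_{BN}R_N^{-1}=\tilde X_B\tilde S_{BN}+\tilde X_{BN}\tilde S_N.$$
Multiply by $\tilde X_B^{-1/2}$ on the left and by $\tilde S_N^{-1/2}$ on the right. The two terms on the right become orthogonal, and the claim follows. ∎

**Lemma 4.4.** *Along any $W$-path:*

*i) if $W$ is separated, then $\|[W,\Sigma]\|\asymp\|\Sigma-J\|$;*

*ii) if $q=1$, then $\|\Sigma-J\|\asymp\|X_{BN}\|$.*

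*Proof.* By Proposition 3.4, $E=\Sigma-J\to0$. From $\Sigma^2=I$ we get $E+\sigma E=-JE^2$. Thus $E=E_-+O(\|E\|^2)$, where $E_-=(E-\sigma E)/2$.

If $W$ is separated, the map $Z\mapsto[W,Z]$ is injective on $\{Z:\sigma Z=-Z\}$, as one sees in a common eigenbasis of $W$ and $J$. Since $[W,\Sigma]=[W,E]$, this proves i).

If $q=1$, the $(B,N)$ block of $[X,\Sigma]=0$ gives $2X_{BN}=X_BE_{BN}+o(\|E\|)$. Since $X_B\asymp I$, this proves ii). ∎

*Proof of Theorem 4.1.* Put $\delta(t)=H(t)-\sigma H(-t)$. By (9), $P(-t)=T_t\pi_t(\sigma H(-t))$, so

$$2p_o=T_t\big(\mathcal P_t\delta,\ \delta-\mathcal P_t\delta\big).\tag{15}$$

Since $X\asymp D(t)^2$ and $S\asymp\nu D(t)^{-2}$, it follows that $\|p_o\|_\nu\asymp\|\delta(t)\|$.

Suppose first that $\delta(0)\neq0$. Then the left side of (14) is $\asymp1$. If $J$ commuted with both $W$ and $\tilde X^*$, it would commute with $R=R_0(\tilde X^*)$ and with $\tilde S^*=R^{-1}WR^{-T}$. By (9), that would force $\delta(0)=0$. Since $\Sigma\to J$, the right side of (14) therefore has a positive limit.

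Suppose next that $\delta(0)=0$, so that $[J,\tilde X^*]=0$. We have $F(t,H(t))=W$ for both signs of $t$. For $t>0$, identity (12) gives
$$\Gamma(t):=\Sigma W\Sigma-W=F(-t,\sigma H(t))-F(-t,H(-t)).$$
Both arguments tend to $H(0)$, and their difference is $\sigma\delta(t)$. Integrating the derivative of $F(-t,\cdot)$ along the segment between them gives

$$\Gamma(t)=K(t)\,\sigma\delta(t),\tag{16}$$

where $K(t)$ is analytic and $K(0)=F_0'(H(0))$ is invertible. Since $\|\Gamma\|=\|[W,\Sigma]\|$, this proves (14).

The estimates $X_{ii}\asymp\nu^{\alpha_i}$ show that the index is a multiple of $q$. It is at most $2q$, and it equals $q$ exactly when $P$ is even, that is, when $p_o\equiv0$.

Finally, if $[W,J]\ne0$, the first term on the right of (14) is already $\asymp1$. If $[W,J]=0$, then $\sigma H(0)$ is also a preimage of $W$. It equals $H(0)$ if there is only one branch, and also if $q=1$, by Lemma 4.3. In these cases the last term is zero. ∎

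*Proof of Theorem 4.2.* By the preceding proof, $\|\delta\|\asymp\|[W,\Sigma]\|$. If $\delta\equiv0$, take $k=\infty$. Otherwise write $\delta(t)=t^j\delta_j+O(t^{j+1})$ with $\delta_j\ne0$.

We claim that $\sigma\delta_j=-\delta_j$. For $j=0$ this follows from the definition of $\delta$. For $j>0$, the identity $\Sigma\Gamma\Sigma=-\Gamma$ shows that the leading coefficient of $\Gamma$ changes sign under $\sigma$. The operator $K(0)$ commutes with $\sigma$, because $F_0\sigma=\sigma F_0$ and $\sigma H(0)=H(0)$. So (16) proves the claim.

The definition of $\delta$ also gives $\delta(-t)=-\sigma\delta(t)$. Hence $(-1)^j\delta_j=\delta_j$. Thus $j=2k$ is even, and $\|[W,\Sigma]\|\asymp\nu^k$.

Since $\mathcal P_0$ commutes with $\sigma$, the argument of $T_t$ in (15) equals $t^{2k}\zeta+O(t^{2k+1})$, where the pair $\zeta\ne0$ has zero diagonal blocks. The map $T_t$ multiplies off-diagonal blocks by $t$, and diagonal blocks by $1$ or $t^2$. So the odd part of $P$ vanishes to order exactly $2k+1$. This proves i) and ii).

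Part iii) follows from $\Sigma\to J$, and part iv) from Lemma 4.4. ∎

The necessity of the commutation condition does not require regularity.

**Proposition 4.5.** *For every $W\succ0$, a $W$-path of index $q$ satisfies $[W,\Sigma(\nu)]=0$ for small $\nu$.*

*Proof.* The function $P(t)=p(t^{2q})$ extends to an even analytic function. By Proposition 3.4, $P(t)=T_t\pi_t(H(t))$ for $t>0$, with $H(t)$ in a compact subset of $\Omega$. The matrix $H(t)$ is the sum of the two components of $T_t^{-1}P(t)-z(t)$. So it is meromorphic and bounded, hence analytic at $0$.

The identities $P=T_t\pi_t(H)$ and $F(t,H(t))=W$ therefore persist for $t<0$. Evenness gives $H(-t)=\sigma H(t)$, and (12) gives $W=\Sigma W\Sigma$. ∎

The following examples use an explicit formula. For $X=\begin{pmatrix}1&x\\x&z\end{pmatrix}\succ0$, put $d=\sqrt{z-x^2}$. Then $X^{1/2}=(X+dI)/\sqrt{1+z+2d}$, and so

$$X^{-1/2}\begin{pmatrix}w&0\\0&1\end{pmatrix}X^{-1/2}=X^{-1}+\frac{w-1}{d^2(1+z+2d)}\begin{pmatrix}z+d\\-x\end{pmatrix}\begin{pmatrix}z+d\\-x\end{pmatrix}^T.\tag{17}$$

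**Example 4.6 (a diagonal weight with a nonanalytic path).** Let $n=2$, and minimize $X_{22}$ subject to $X_{11}=1$ and $X_{12}=X_{22}$. Take $\Delta b=0$ and $\Delta C=0$. The dual constraint is $2S_{12}+S_{22}=1$. Both problems are strictly feasible, and $X^*=\operatorname{diag}(1,0)$, $S^*=\operatorname{diag}(0,1)$ are strictly complementary.

Let $W=\operatorname{diag}(w,1)$ with $1<w<9$. By (17) with $z=x$, the dual constraint becomes
$$\frac1\nu=\frac{1-2x}{x(1-x)}-\frac{(w-1)(x+2d)}{(1-x)(1+x+2d)},\qquad0<x<1.$$
Hence $x=\nu+O(\nu^2)$, and
$$S_{12}=-\frac{\nu}{1-x}\Big(1+\frac{(w-1)(x+d)}{1+x+2d}\Big)=-\nu-(w-1)\nu^{3/2}+O(\nu^2).$$
The path is not analytic in $\nu$, although $W$ is diagonal and may be arbitrarily close to $I$.

**Example 4.7 (every finite order occurs).** Order $0$ is covered by Theorem 4.2 iii). For $k\ge1$, put $c_j=(-1)^j\binom{k-1}{j}$. Choose the linear equations in (1) so that their solutions are
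$$X=\operatorname{Diag}\Big(\begin{pmatrix}1&x\\x&\nu\end{pmatrix},\ (1+j\nu+c_jx)_{j=0}^{k-1}\Big),\qquad x\in\mathbb R.$$
Let $C=\operatorname{diag}(0,1,0,\dots,0)$, $\Delta C=0$, and $W=\operatorname{diag}(w,1,\dots,1)$ with $1<w<9$. The dual constraint is $S\bullet\partial_xX=0$. Since $\partial_xX$ is indefinite, A.3 holds. Taking $x=\nu=0$ and $S^*=C$ gives strict complementarity.

Theorem 4.2 gives $x=O(\nu)$. By (17), the dual constraint then reads
$$\frac{2x}{\nu}\big(1+(w-1)\sqrt\nu+O(\nu)\big)=\sum_{j=0}^{k-1}\frac{c_j}{1+j\nu}=\frac{(k-1)!\,\nu^{k-1}}{\prod_{j=1}^{k-1}(1+j\nu)}.$$
So
$$x=\tfrac12(k-1)!\,\nu^k\big(1-(w-1)\sqrt\nu+O(\nu)\big).$$
The term $\nu^{k+1/2}$ shows that the order is at most $k$. Lemma 4.4 ii) gives $[W,\Sigma]=O(\nu^k)$, so the order is exactly $k$.

## 5 Block diagonal weights

This section shows that Example 4.6 is typical. Call the data *symmetric* if $\sigma\mathcal F(\nu)=\mathcal F(\nu)$ for all $\nu$. When $q=1$, this means that the linear constraints are preserved by changing the signs of $X_{BN}$ and $S_{BN}$. Here "almost every" refers to Lebesgue measure on $\mathcal S_J$.

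**Theorem 5.1.**

*i) Let the data be symmetric and let $W\in\mathcal S_J$ be regular. If $q=1$ or $\operatorname{cond}W<9$, then every branch of $W$ has index $q$.*

*ii) If the data are not symmetric, then for almost every positive definite $W\in\mathcal S_J$, no $W$-path has index $q$.*

*iii) If the data are not symmetric and strict complementarity holds, then almost every block diagonal $W\succ0$ is regular and has only branches of order $1$. These satisfy $\|\ddot p(\nu)\|\asymp\nu^{-1/2}$.*

*Proof.* i) As in the proof of Theorem 4.1, the scaled limit of a branch $p$ is fixed by $\sigma$. By symmetry, $\sigma p$ is a $W$-path with the same scaled limit. Distinct branches have distinct scaled limits, so $\sigma p=p$ for small $\nu$. Thus $J$ commutes with $X(\nu)$, and hence with $\Sigma(\nu)$. The involution $\Sigma J$ tends to $I$, so $\Sigma=J$ for small $\nu$. Theorem 4.1 now applies.

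ii) Put
$$\mathcal F_J(\nu)=\mathcal F(\nu)\cap(\mathcal S_J\times\mathcal S_J),\qquad\mathcal V=(\mathcal L\cap\mathcal S_J)\times(\mathcal L^\perp\cap\mathcal S_J).$$
Each nonempty $\mathcal F_J(\nu)$ is a translate of $\mathcal V$. We first show that, for nonsymmetric data,

$$\mathcal F_J(\nu)\neq\emptyset\text{ for some }\nu>0\quad\Longrightarrow\quad\dim\mathcal V<\dim\mathcal S_J.\tag{18}$$

Otherwise $\mathcal S_J=(\mathcal L\cap\mathcal S_J)\oplus(\mathcal L^\perp\cap\mathcal S_J)$. The orthogonal projector onto $\mathcal L$ then preserves $\mathcal S_J$, so it commutes with $\sigma$. Hence $\sigma$ preserves $\mathcal L\times\mathcal L^\perp$. Also $(X^*,S^*)\in\mathcal F_J(0)$ by Corollary 2.3, so affine combinations give a point of $\mathcal F_J(\nu)$ for every $\nu$. The data would then be symmetric. This proves (18).

For each positive integer $j$, consider the image of the positive definite part of $\mathcal F_J(1/j)$ under $(X,S)\mapsto jX^{1/2}SX^{1/2}$. By (18) it is null in $\mathcal S_J$. The nonseparated weights also form a null set.

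Let $W$ lie outside all these sets, and suppose a $W$-path has index $q$. Proposition 4.5 and Lemma 4.4 i) give $\Sigma=J$ for small $\nu$. Then $X$ and $S=\nu X^{-1/2}WX^{-1/2}$ belong to $\mathcal S_J$. Taking $\nu=1/j$ with $j$ large contradicts the choice of $W$.

iii) By Lemma 4.3, every preimage $H$ of a block diagonal weight lies in $\mathcal S_J$. At such a point $F_0'(H)$ commutes with $\sigma$. The same lemma shows that it is injective on the matrices with zero diagonal blocks. So a block diagonal critical value of $F_0$ is a critical value of the restriction $F_0:\Omega\cap\mathcal S_J\to\mathcal S_J$. By Sard's theorem, almost every block diagonal weight is regular.

Now let $W$ be regular and separated, with a branch of order $k\ge2$, possibly infinite. It remains to show that such weights form a null set.

By Lemma 4.4, $\Sigma-J$ and $X_{BN}$ are $O(\nu^2)$. Since $\|X^{-1}\|=O(1/\nu)$,
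$$[S,\Sigma]=\nu X^{-1/2}[W,\Sigma]X^{-1/2}=O(\nu^2),$$
and so $S_{BN}=O(\nu^2)$ too. Therefore $p(0)$ and $\dot p(0)$, which exist by Theorem 4.2, are block diagonal. It follows that $p(0)+\dot p(0)\in\mathcal F_J(1)$, and (18) applies.

Let $\Pi(X,S)=(X_N,S_B)$. Since $\Pi p(0)=0$,
$$p(0)\in(X^*,S^*)+(\mathcal V\cap\ker\Pi),\qquad\Pi\dot p(0)\in\Pi\mathcal F_J(1).$$
These two affine spaces do not depend on $W$, and their dimensions add up to $\dim\mathcal V$. The scaled limit is
$$\tilde X^*=\operatorname{Diag}(X_B(0),\dot X_N(0)),\qquad\tilde S^*=\operatorname{Diag}(\dot S_B(0),S_N(0)).$$
It therefore lies in a fixed affine space of dimension less than $\dim\mathcal S_J$. Since $W=R_0(\tilde X^*)\tilde S^*R_0(\tilde X^*)^T$ is a smooth function of this limit, $W$ lies in a null set. ∎

## 6 Exceptional weights

Under strict complementarity, every weight of condition number at most $9$ gives a path of index $1$ or $2$. Beyond this value there is no bound on the index that is independent of the problem.

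**Theorem 6.1.** *Let $\kappa>9$ and let $r\ge3$ be odd. There are strictly complementary data satisfying A.1–A.3, and a diagonal $W$ with $\operatorname{cond}W\le\kappa$, such that:*

*i) system (1)–(3) has exactly one solution $p(\nu)$ for every $\nu\in(0,1]$;*

*ii) $p$ has index $r$, and $\|p(\nu)-p(0)\|\asymp\nu^{1/r}$.*

We reduce (1)–(3) to one scalar equation. The first lemma provides a block that violates monotonicity. The second cancels its effect to a prescribed order, using scalar blocks.

**Lemma 6.2.** *Let $W_1=\operatorname{diag}(\kappa,1,1)$. There is a pencil $X_1(x)=X_1(0)+xE$, positive definite on $[-1,1]$, for which*
$$\phi(x)=E\bullet\big(X_1(x)^{-1/2}W_1X_1(x)^{-1/2}\big)$$
*satisfies $\phi'>0$ on $[-1,1]$.*

*Proof.* Choose $c$ with $3<c^2<(\kappa-3)/2$, and put
$$Z=\begin{pmatrix}0&3&0\\-1&0&c\\0&c&0\end{pmatrix}.$$
Then $\Phi_{W_1}(Z)=6-2\kappa+4c^2<0$. The eigenvalues of $Z$ are $0$ and $\pm\sqrt{c^2-3}$, so $Z=V\Lambda V^{-1}$ with $V$ real and $\Lambda$ real diagonal.

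The matrix $R=VV^T$ is positive definite, and $\delta R=ZR=V\Lambda V^T$ is symmetric. Take $X_1(0)=R^2$ and $E=\epsilon(R\,\delta R+\delta R\,R)$. Then $X_1^{1/2}$ has derivative $\epsilon\,\delta R$ at $0$, and (13) gives $\phi'(0)=-2\epsilon^2\Phi_{W_1}(Z)>0$. Changing $\epsilon$ rescales $x$, so a sufficiently small $\epsilon>0$ gives both properties on $[-1,1]$. ∎

Define
$$\eta(d)=\frac{d}{1+\sqrt{1+d^2}},\qquad\psi(x)=\frac1{1-x}-\frac1{1+x}-\frac1{3+x}.$$
Then $\eta'>0$ and $\int_{\mathbb R}\eta'=2$. Also $\psi'\ge1$ on $(-1,1)$.

**Lemma 6.3.** *There are $\beta_0>0$ and finitely many $\beta_j,\lambda_j>0$ and $\gamma_j\in\mathbb R$ such that*
$$G(x)=-\phi(x)+\beta_0\psi(x)+\sum_{j\ge1}\beta_j\lambda_j\,\eta\big(\lambda_j(x-\gamma_j)\big)$$
*is an increasing bijection from $(-1,1)$ onto $\mathbb R$, and $G-G(0)$ vanishes to order exactly $r$ at $0$.*

*Proof.* Choose $\beta_0\in(0,1]$ with $\beta_0\psi'(0)<\phi'(0)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$, and compactly supported in the subset of $(-1,1)$ where $\beta_0\psi'<\phi'$. Then $f=\phi'+\chi\cdot(x^{r-1}-\beta_0\psi')$ is smooth and positive on $[-1,1]$. On $(-1,1)$ it satisfies

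$$f-\phi'+\beta_0\psi'=\chi x^{r-1}+(1-\chi)\beta_0\psi'\ \ge\ \beta_0x^{r-1}.\tag{19}$$

Let $\mathcal C$ be the convex cone generated by the functions $\eta'(\lambda(x-\gamma))$ with $\lambda>0$ and $\gamma\in\mathbb R$. Its closure in $C^{r-1}[-1,1]$ contains every smooth positive function. To see this, extend the function to a nonnegative smooth function of compact support, convolve with the approximate identity $\frac\lambda2\eta'(\lambda\,\cdot)$, and replace the integral by a Riemann sum.

In the space of polynomials of degree at most $r-2$, choose a simplex containing $0$ in its interior. Take it small enough that its vertices $g_1,\dots,g_r$ satisfy $f+g_i>0$ on $[-1,1]$. Approximate each $f+g_i$ by some $h_i\in\mathcal C$.

If the approximations are close enough, the Taylor polynomials of degree $r-2$ of the $h_i-f$ at $0$ still contain $0$ in their convex hull. The corresponding convex combination $h\in\mathcal C$ agrees with $f$ through order $r-2$ at $0$. Moreover, $(h-f)^{(r-1)}$ can be made uniformly as small as we wish. By Taylor's theorem we can thus arrange
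$$|h-f|\le\tfrac12\beta_0x^{r-1}\quad\text{on }[-1,1].$$

Write $h=\sum_j\beta_j\lambda_j^2\eta'(\lambda_j(x-\gamma_j))$, so that $G'=h-\phi'+\beta_0\psi'$. By (19), $G'\ge\frac12\beta_0x^{r-1}$ on $(-1,1)$, and $G'=O(x^{r-1})$ near $0$. The poles of $\psi$ at $\pm1$ give surjectivity. ∎

*Proof of Theorem 6.1.* Choose an integer $M$ with $M\beta_j\ge1$ for all $j\ge0$. Every real number at least $1$ is a finite sum of numbers in $[1,2]$. After repeating and relabeling terms, we can therefore write
$$MG=-M\phi+\sum_iv_i\psi+\sum_jw_j\lambda_j\eta(d_j),\qquad d_j=\lambda_j(x-\gamma_j),$$
with $v_i,w_j\in[1,2]$ and $\sum_iv_i=M\beta_0$.

Build block diagonal matrices $X(x,u,\nu)$ and $W$ from the following blocks:

- $M$ copies of $X_1(x)$, each with weight $W_1$;
- for each $i$, the block $\operatorname{diag}(1-x,\,1+x,\,3+x-\nu)$, with weight $v_iI$;
- for each $j$, the block $\operatorname{diag}(u_j+d_j/2,\,u_j-d_j/2)$, with weight $w_jI$.

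All diagonal entries of $W$ lie in $[1,\kappa]$. Choose a surjective $\mathcal A$, together with $b$ and $\Delta b$, so that the linear equations in (1) describe exactly these matrices, with $x,u$ free. Then $\partial_xX$ and the $\partial_{u_j}X$ form a basis of $\mathcal L$. Take $C=0$, and choose $\Delta C$ with
$$\Delta C\bullet\partial_{u_j}X=2w_j,\qquad\Delta C\bullet\partial_xX=-MG(0).$$
The primal problem has a positive definite feasible point. Together with $S^*=0$, it gives strict complementarity.

Equation (3) determines $S=\nu X^{-1/2}WX^{-1/2}$, and (2) says that $S/\nu-\Delta C$ is orthogonal to $\mathcal L$. Orthogonality to $\partial_{u_j}X$ means
$$\frac1{u_j+d_j/2}+\frac1{u_j-d_j/2}=2.$$
The only solution with $u_j>|d_j|/2$ is $u_j=\frac12\big(1+\sqrt{1+d_j^2}\big)$. At this value, the first fraction minus the second equals $-2\eta(d_j)$. Orthogonality to $\partial_xX$ then reduces to

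$$G(x)-G(0)=\frac{\beta_0\,\nu}{(3+x)(3+x-\nu)},\qquad-1<x<1.\tag{20}$$

The left side increases from $-\infty$ to $\infty$. For $\nu\in(0,1]$, the right side is bounded and decreasing in $x$. So (20) has exactly one solution $x(\nu)$, and it tends to $0$ with $\nu$. This proves i), and the solution at $\nu=1$ verifies A.3.

Solving (20) for $\nu$ gives $\nu=x^r\omega(x)$ with $\omega$ analytic and $\omega(0)>0$. Hence $x$ is analytic in $\nu^{1/r}$, with a nonzero linear term. All entries of $p$ are analytic in $(x,\nu)$ near $(0,0)$, and one of them is $1+x$. This proves ii). ∎

## 7 Concluding remarks

Under strict complementarity and for regular weights, block diagonality of $W$ removes the power $\nu^{1/2}$ from the expansion of a branch. The higher half-integer powers are governed by the motion of the spectral subspaces of $X(\nu)$ relative to $W$. Unless the data are symmetric, the power $\nu^{3/2}$ is present for almost every block diagonal weight. Higher-order expansions of these paths should therefore be taken in $\sqrt\nu$ even for such weights.

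Two questions remain. For $W\in\mathcal E$ we have the necessary condition of Proposition 4.5 and the examples of Theorem 6.1, but no formula for the index. We also do not know whether the last term of (14) can be omitted when $q>1$ and there are several branches.
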